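# A Hoffman Lemma for Proximal Trajectories of Robustly Monotone Operators, with Application to Infeasible Interior Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infeasible interior proximal methods solve a monotone variational inequality on $\{Ax\le b\}$ by working on relaxed sets $\{Ax\le b+\delta^k\}$. Their convergence proofs apply Hoffman's lemma once per iteration, and so require $\sum\|\delta^k\|<\infty$. We characterize the operators on $\mathbb R^n$ for which such perturbations never accumulate along Euclidean proximal trajectories, whatever the matrix $A$ and the stepsizes. We call them robustly monotone. A polyhedral maximal monotone operator is robustly monotone if and only if it is paramonotone. The gradient of a $C^2$ convex function is robustly monotone if and only if the Hessians lie in a cone generated by finitely many matrices $vv^T$. For robustly monotone operators, the inexact log-quadratic method of Burachik, Lopes and Da Silva converges, under their other hypotheses, whenever $\delta^k$ decreases to zero. The same holds for bounded exact runs with bounded stepsizes when the objective is convex and real analytic on $\mathbb R^n$. For affine operators in dimension at least three, paramonotonicity is also necessary for convergence on all instances.

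**Key words.** maximal monotone operators, interior proximal method, outer approximation, Hoffman's lemma, paramonotonicity.

**AMS subject classifications.** 47H05, 65K15, 90C25, 90C31.

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, let $A$ be an $m\times n$ matrix, and put $C(b):=\{x\mid Ax\le b\}$. For $C=C(b)$, the variational inequality problem $VIP(T,C)$ asks for $\bar x\in C$ and $\bar u\in T(\bar x)$ with
$$\langle\bar u,x-\bar x\rangle\ge0\quad\text{for all }x\in C.\tag{1.1}$$
Interior proximal methods, such as the log-quadratic method of Auslender, Teboulle and Ben-Tiba [1], need $C$ to have interior points. Yamashita et al. [17] avoided this requirement in convex minimization by performing step $k$ on $C^k:=C(b+\delta^k)$, with $\delta^k>0$. Burachik, Lopes and Da Silva [3] extended the method to (1.1) and replaced the summable errors of [17] by a relative error test. One summability condition remained, namely $\sum\|\delta^k\|<\infty$. It arises because Hoffman's lemma [6] bounds the effect of each relaxation separately, and these bounds are then added. With stepsizes $\lambda_k$, the series that appears is $\sum\lambda_k\|\delta^k\|$.

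We ask when these effects really do add up. Consider first the Euclidean scheme
$$x^{k-1}+e^k\in x^k+\lambda_k\big(T(x^k)+N_{C(b^k)}(x^k)\big),\qquad\lambda_k>0,\tag{1.2}$$
with errors $e^k$ and partial sums $s^k:=e^1+\dots+e^k$. A Hoffman lemma for trajectories should say that any two runs of (1.2) with the same stepsizes satisfy
$$\|x^N-\hat x^N\|\le2\|x^0-\hat x^0\|+K\max_{1\le k\le N}\big(\|b^k-\hat b^k\|+\|s^k-\hat s^k\|\big),\tag{1.3}$$
where $K$ depends only on $T$ and $A$. Hoffman's lemma itself is contained in the case $T=0$, $N=1$.

Our main result, Theorem 3.2, shows that (1.3) holds for every $A$ exactly when $T$ satisfies a simple geometric condition, which we call robust monotonicity. The class contains the subdifferentials of convex piecewise linear-quadratic functions and of all sums $\sum_i f_i(\langle v_i,x\rangle)$ with $f_i:\mathbb R\to\mathbb R$ convex. It is closed under addition. We identify it completely among polyhedral maximal monotone operators (Proposition 2.4) and among convex subdifferentials (Theorem 3.4).

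We then remove summability, keeping the other standing hypotheses of [3].

- For robustly monotone $T$, scheme (1.2) converges if $\sum\lambda_k=\infty$, $b^k\to b$ and $\sum e^k$ converges, possibly only conditionally (Theorem 3.6).
- For such $T$, the inexact method of [3] converges whenever $\delta^k$ decreases to zero, with no upper bound on $\lambda_k$ (Theorem 3.9). This covers all solvable linear and convex quadratic programs with $\operatorname{rank}A=n$.
- For convex functions that are real analytic on $\mathbb R^n$, the same conclusion holds for bounded exact runs with bounded stepsizes (Theorem 3.10).
- The conclusion fails for some convex functions. For $n\ge3$ it also fails, on a suitable instance, for every monotone matrix that is not paramonotone (Theorem 3.11).

The closest earlier results concern continuous time. For $T=0$, estimates like (1.3) express the Lipschitz continuity of polyhedral Skorokhod and sweeping maps; see Dupuis and Ishii [5] and Krejčí and Vladimirov [9]. Sharifnassab, Tsitsiklis and Golestani [16] proved bounded sensitivity to cumulative errors for piecewise linear convex functions. Sharifnassab and Golestani [15] settled the linear case and gave convex functions for which the property fails. These two papers compare a perturbed trajectory with an unperturbed one, whereas (1.3) lets both be perturbed. To our knowledge, the piecewise linear-quadratic case and the characterizations are new.

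We take from [5] the idea of measuring distances with a polyhedral gauge adapted to the data. The comparison with a path of solutions of finite length, used in Theorem 3.9, is known from Cominetti [4]. Our constant $K$ is obtained by compactness and is not explicit.

Section 2 introduces robust monotonicity and collects the tools. Section 3 states the algorithm, proves the stability theorems and derives the convergence results.

## 2 Basic assumptions and properties

We write $G(T)$ for the graph of $T$, and call $d/\|d\|$ the *direction* of $d\ne0$. An operator is *polyhedral* if its graph is a finite union of convex polyhedra. A monotone operator is *paramonotone* if $(x,u),(x',u')\in G(T)$ and $\langle u-u',x-x'\rangle=0$ imply $u'\in T(x)$. Convex subdifferentials are paramonotone [7], and those of piecewise linear-quadratic functions are polyhedral [14, Chapter 12].

For maximal monotone $T$, put $J_\lambda:=(I+\lambda T)^{-1}$ and $Q_\lambda:=I-J_\lambda$. We use the following facts from [14, Chapter 12].

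- $J_\lambda$ and $Q_\lambda$ are nonexpansive maps defined on all of $\mathbb R^n$, and $G(T)$ is closed.
- The closure of $\operatorname{Dom}T$ is convex, and $J_\lambda x\to x$ on it as $\lambda\to0$.
- A sum of two maximal monotone operators is maximal if the relative interiors of their domains meet.

Moreover, a bounded sequence $x^k=J_1x^{k-1}$ converges to a zero of $T$ [13, Theorem 1].

**Definition 2.1.** An operator $T$ is *robustly monotone* if for every unit vector $\xi$ there is $r(\xi)>0$ such that
$$\langle u-u',\xi\rangle\ge0\quad\text{whenever }(x,u),(x',u')\in G(T),\ x\ne x',\ \Big\|\frac{x-x'}{\|x-x'\|}-\xi\Big\|<r(\xi).$$

Monotonicity requires this inequality only when the direction of $x-x'$ equals $\xi$. The radius $r(\xi)$ need not be bounded away from zero.

**Proposition 2.2.** *Constant maps, monotone operators on $\mathbb R$ and strongly monotone Lipschitz maps are robustly monotone. The property is preserved by finite sums and by passing from $T$ to $x\mapsto E^TT(Ex+c)$, for any matrix $E$. In particular, $N_{C(b)}$ is robustly monotone.*

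*Proof.* In the first two cases take $r=1$. For a map with monotonicity modulus $\alpha$ and Lipschitz constant $L$, we have $\langle u-u',\xi\rangle\ge(\alpha-rL)\|x-x'\|$, so take $r=\alpha/L$. For a sum take the smallest radius.

For a composition, note that $\langle E^T(v-v'),\xi\rangle=\langle v-v',E\xi\rangle$. This vanishes if $E\xi=0$. Otherwise, when the direction of $x-x'$ is close to $\xi$, the vector $E(x-x')$ is nonzero and its direction is close to that of $E\xi$.

Finally, $N_{C(b)}(x)=\sum_ia_iN_{(-\infty,0]}(\langle a_i,x\rangle-b_i)$, where the $a_i$ are the rows of $A$. ∎

**Lemma 2.3.** *Let $T$ be maximal monotone. Suppose that for every unit vector $\xi$ there is $r>0$ such that, if $0<\lambda<r$ and $\|d-\xi\|<r$, then $\langle Q_\lambda'(y)d,\xi\rangle\ge0$ for almost every $y$. Then $T$ is robustly monotone.*

*Proof.* By mollification, the Lipschitz function $\langle Q_\lambda(\cdot),\xi\rangle$ is nondecreasing along each such $d$. Let $(x,u),(x',u')\in G(T)$, with the direction of $x-x'$ at distance less than $r$ from $\xi$. For small $\lambda$, the same is true of $(x+\lambda u)-(x'+\lambda u')$. Since $Q_\lambda(x+\lambda u)=\lambda u$ and $Q_\lambda(x'+\lambda u')=\lambda u'$, we get $\langle u-u',\xi\rangle\ge0$. ∎

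**Proposition 2.4.** *Let $T$ be maximal monotone.*

(i) *If $T$ is robustly monotone, then it is paramonotone.*

(ii) *If $T$ is polyhedral and paramonotone, then it is robustly monotone.*

*Proof.* (i) Let $(x,u),(x',u')\in G(T)$ with $x\ne x'$ and $\langle u-u',x-x'\rangle=0$. Let $\xi$ be the direction of $x-x'$, and let $z$ lie in the open segment between $x'$ and $x$. If $(y,v)\in G(T)$ and $y$ is close to $z$, the directions of $y-x'$ and $x-y$ are close to $\xi$. Hence
$$\langle u',\xi\rangle\le\langle v,\xi\rangle\le\langle u,\xi\rangle=\langle u',\xi\rangle,$$
and so $\langle v-u',y-z\rangle=\langle v-u',y-x'\rangle\ge0$.

For small $\lambda$ this applies to $y=J_\lambda(z+\lambda u')$ and $v=u'+(z-y)/\lambda$, and it gives $y=z$. Thus $u'\in T(z)$. Letting $z\to x$, we obtain $u'\in T(x)$.

(ii) Write $G(T)$ as a finite union of convex polyhedra $G_i$, and let $L_i$ be the subspace parallel to the affine hull of $G_i$. Then $\langle d,w\rangle\ge0$ for $(d,w)\in L_i$. The map $\pi_\lambda(x,u):=x+\lambda u$ is therefore injective on $L_i$, and it is a bijection from $G(T)$ onto $\mathbb R^n$. So almost every point of $\mathbb R^n$ lies in $\pi_\lambda(\operatorname{ri}G_i)$ for some $i$ with $\dim L_i=n$. For such $i$ this image is open, and hence $\operatorname{ri}G_i$ is open in $G(T)$.

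Fix such an $i$, and let $V$ be the projection of $L_i$ on the first factor. If $(0,w)\in L_i$, monotonicity gives $w\perp V$. Counting dimensions, we find
$$L_i=\{(d,Md+w)\mid d\in V,\ w\in V^\perp\}$$
for a monotone linear map $M:V\to V$.

Suppose $d\in V$ and $\langle Md,d\rangle=0$, and take $(x,u)\in\operatorname{ri}G_i$. For small $t>0$ we have $(x+td,u+tMd)\in G_i$, so $(x+td,u)\in G(T)$ by paramonotonicity. By openness this point lies in $G_i$, whence $Md=0$. Since $M+M^T$ is positive semidefinite, also $(M+M^T)d=0$. Therefore $M^Td=0$.

Let $P$ be the orthogonal projection onto $V$. On $\pi_\lambda(\operatorname{ri}G_i)$ we have
$$\langle Q_\lambda'd,\xi\rangle=\lambda\langle(I+\lambda M)^{-1}Pd,M^TP\xi\rangle+\langle(I-P)d,(I-P)\xi\rangle.$$
By the preceding paragraph, each of the two inner products on the right either vanishes identically or is positive at $(\lambda,d)=(0,\xi)$. There are finitely many $i$, so Lemma 2.3 applies. ∎

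The next decomposition is familiar for analytic convex functions.

**Proposition 2.5.** *If $T:\mathbb R^n\to\mathbb R^n$ is real analytic, paramonotone and nonconstant, then $T(x)=T(0)+E^TF(Ex)$ for a matrix $E$ and a strictly monotone map $F$.*

*Proof.* Let $W$ be the subspace of all $d$ for which $\langle T(\cdot),d\rangle$ is constant. Then $T(x)-T(0)\in W^\perp$, and paramonotonicity gives $T(x+d)=T(x)$ for $d\in W$. Let the rows of $E$ be an orthonormal basis of $W^\perp$, and put $F(z):=E(T(E^Tz)-T(0))$. The formula follows.

For strict monotonicity, we must show that $\langle T(x+d)-T(x),d\rangle=0$ implies $d\in W$. The function $t\mapsto\langle T(x+td),d\rangle$ is then constant on $[0,1]$ by monotonicity, and on $\mathbb R$ by analyticity. So $T(x+td)=T(x)$ for all $t$, by paramonotonicity. Now $\langle T(y)-T(x),y-x-td\rangle\ge0$ for all $y$ and $t$, which forces $d\in W$. ∎

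A compact set of positive definite matrices lies in a cone generated by finitely many matrices $vv^T$; this observation goes back to Motzkin and Wasow [11]. We need a version for degenerate matrices.

**Lemma 2.6.** *Let $\mathcal M$ be a set of symmetric positive semidefinite $n\times n$ matrices. Suppose that for each unit vector $\xi$ there is $c_\xi>0$ with*
$$\|M\xi\|\le c_\xi\langle M\xi,\xi\rangle\quad\text{for all }M\in\mathcal M.\tag{2.1}$$
*Then there are finitely many vectors $v_i$ such that every $M\in\mathcal M$ is a nonnegative combination of the $v_iv_i^T$.*

*Proof.* We use induction on $n$. Condition (2.1) survives scaling and closure, so we may assume that $\mathcal M$ is compact and consists of matrices of trace one. It then suffices to prove the conclusion for the members of $\mathcal M$ near a given $M_0\in\mathcal M$.

A positive definite matrix has a neighborhood that is a polytope with positive definite vertices. The eigenvectors of these vertices serve as the $v_i$. This settles the case of nonsingular $M_0$, and in particular $n=1$.

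Otherwise let $W:=\ker M_0$ and write
$$M=\begin{pmatrix}X&Y\\Y^T&Z\end{pmatrix}$$
in orthonormal coordinates for $W^\perp\oplus W$. For unit $\xi\in W$, both $\|Y\xi\|$ and $\|Z\xi\|$ are at most $c_\xi\langle Z\xi,\xi\rangle$. By induction there are fixed unit vectors $w_i\in W$ with $Z=\sum t_iw_iw_i^T$, where $t_i\ge0$ depends on $M$ and $\sum t_i=\operatorname{tr}Z$.

The hyperplanes $w_i^\perp$ cut $W$ into finitely many polyhedral cones. Fix finitely many unit generators for each cone, and let $c$ be the largest $c_\xi$ among them. The inequality
$$\|Y\xi\|\le c\sum_it_i|\langle w_i,\xi\rangle|$$
holds at the generators. Its left side is sublinear and its right side is linear on each cone, so it holds on $W$.

The right side is the support function of $\sum_i[-c,c]\,t_iw_i$. Every row of $Y$ thus belongs to this set. That is, $Y=\sum t_iy_iw_i^T$ with all $y_i$ in a fixed cube of $W^\perp$. Write $y_i=\sum_j\alpha_{ij}q_j$ as a convex combination of the vertices $q_j$ of that cube. Then
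$$M-\sum_{i,j}t_i\alpha_{ij}(q_j+w_i)(q_j+w_i)^T$$
vanishes outside its upper left block, which equals $X+O(\operatorname{tr}Z)$. As $M\to M_0$, this block tends to the positive definite block of $M_0$. The nonsingular case, applied in $W^\perp$, finishes the proof. ∎

We use the regularizations of [3, Section 2]:
$$d_\varphi(y,z):=\sum_{i=1}^mz_i^2\varphi(y_i/z_i),\qquad\varphi(t):=\mu h(t)+\tfrac\nu2(t-1)^2.$$
The model kernel is $h(t)=t-1-\log t$. With $\rho:=h''(1)$, every admissible choice satisfies $\nu>\mu\rho>0$ and
$$\rho(1-1/t)\le h'(t)\le\rho(t-1)\qquad(t>0).\tag{2.2}$$
Put $\theta:=\nu+\mu\rho$ and $\tau:=\nu-\mu\rho$. Part (ii) below is the basic inequality of [1].

**Lemma 2.7.** *Let $y,z\in\mathbb R^m_{++}$ and $g:=\nabla_1d_\varphi(y,z)$.*

(i) *$g=\theta(y-z)-p$, where $0\le p_i\le\mu\rho(y_i-z_i)^2/y_i$.*

(ii) *For $v\ge0$, $\ \langle g,y-v\rangle\ge\frac\theta2(\|y-v\|^2-\|z-v\|^2)+\frac\tau2\|y-z\|^2$.*

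*Proof.* We have $g_i=\mu z_ih'(y_i/z_i)+\nu(y_i-z_i)$, so (i) is (2.2) with $t=y_i/z_i$. By (i), $\langle g,y-v\rangle\ge\theta\langle y-z,y-v\rangle-\mu\rho\|y-z\|^2$, which is (ii). ∎

We also recall a standard fact on sequences; see [12, Section 2.2].

**Lemma 2.8.** *Let nonnegative sequences satisfy $t_k+\gamma_k\le(1+\alpha_k)t_{k-1}+\beta_k$, with $\sum(\alpha_k+\beta_k)<\infty$. Then $\{t_k\}$ converges, and consequently $\gamma_k\to0$.*

## 3 The Algorithm

Unless stated otherwise, $T$ is maximal monotone. Let $S(b')$ be the solution set of $VIP(T,C(b'))$, and let $S:=S(b)$. The hypotheses of [3] are:

$(H_1)$ $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T\ne\emptyset$;

$(H_2)$ $\operatorname{rank}A=n$;

$(H_3)$ $S\ne\emptyset$.

Under $(H_1)$, the operator $T+N_{C(b+\delta)}$ is maximal monotone for $\delta=0$ and for every $\delta>0$. Some of our results use the following weakening of robust monotonicity.

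$(H_4)$ $T(x)=T_0(x)+E^TF(Ex)$, where $T_0$ is robustly monotone, $E$ is a matrix (possibly zero), and $F$ is a strictly monotone operator.

By Section 2, $(H_4)$ holds for the sum of a robustly monotone operator and a real analytic paramonotone map on $\mathbb R^n$.

Let $T^\varepsilon(x):=\{v\mid\langle v-u',x-x'\rangle\ge-\varepsilon\ \text{for all }(x',u')\in G(T)\}$ be the enlargement of [2]. The method of [3], with its summability requirement omitted, is as follows.

**Extragradient Algorithm (EA)**

**Initialize.** Choose $\bar\lambda>0$, $\sigma\in[0,1)$, $\gamma>0$, $x^0$ and $\delta^0>0$ with $y^0:=b+\delta^0-Ax^0>0$.

**Iteration.** For $k=1,2,\dots$:

**Step 1.** Choose $\lambda_k\ge\bar\lambda$ and $0<\delta^k<\delta^{k-1}$.

**Step 2.** Find $\tilde x^k$, $x^k$, $\varepsilon_k\ge0$ and $\tilde u^k\in T^{\varepsilon_k}(\tilde x^k)$ such that the slacks $\tilde y^k:=b+\delta^k-A\tilde x^k$ and $y^k:=b+\delta^k-Ax^k$ are positive and, with $\Delta_k:=\|y^k-y^{k-1}\|$,
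$$\lambda_k\tilde u^k=A^T\nabla_1d_\varphi(y^k,y^{k-1}),\tag{3.1}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\le\sigma\tfrac\tau2\Delta_k^2,\qquad\|\tilde y^k-y^k\|\le\gamma\Delta_k.\tag{3.2}$$

A step is *exact* if $\varepsilon_k=0$ and $\tilde x^k=x^k$. Under $(H_1)$ and $(H_2)$, the exact step exists and $x^k$ is unique [3, Proposition 3.1]. Since $\delta^k$ decreases,
$$\sum_{k>l}\|\delta^k-\delta^{k-1}\|\le\|\delta^l\|_1.\tag{3.3}$$

### 3.1 Stability analysis

The key lemma allows each operator in a sum to be evaluated at its own perturbed point. Maximality is not needed.

**Lemma 3.1.** *Let $T_1,\dots,T_s$ be robustly monotone. There is a constant $K_0$ with the following property. Suppose that, for $k=1,\dots,N$ and all $j$,*
$$z^k=z^{k-1}-\lambda_k\sum_j(u_j^k-\hat u_j^k),\qquad\|x_j^k-\hat x_j^k-z^k\|\le\eta,$$
*where $\lambda_k>0$ and $(x_j^k,u_j^k),(\hat x_j^k,\hat u_j^k)\in G(T_j)$. Then $\|z^N\|\le\max\{2\|z^0\|,K_0\eta\}$.*

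*Proof.* Choose radii $r(\xi)\le1$ that work for all the $T_j$, and put $c(\xi):=1-r(\xi)^2/8$. For unit vectors $v$,
$$\langle v,\xi\rangle>c(\xi)\iff\|v-\xi\|<r(\xi)/2.$$
These open caps cover the unit sphere. Take a finite subcover with centers $\xi_i$, and define
$$r_0:=\min_ir(\xi_i),\qquad\psi(z):=\max_i\frac{\langle z,\xi_i\rangle}{c(\xi_i)}.$$
The covering property and $c(\xi_i)\ge1/2$ give $\|z\|<\psi(z)\le2\|z\|$ for $z\ne0$.

Suppose $\|z^k\|>4\eta/r_0$, and let $i$ attain the maximum in $\psi(z^k)$. Then $\langle z^k,\xi_i\rangle>c(\xi_i)\|z^k\|$, so the direction of $z^k$ is at distance less than $r(\xi_i)/2$ from $\xi_i$. Each $x_j^k-\hat x_j^k$ is nonzero, and its direction differs from that of $z^k$ by at most $2\eta/\|z^k\|<r_0/2$. Hence $\langle u_j^k-\hat u_j^k,\xi_i\rangle\ge0$ for every $j$, and
$$\psi(z^k)=\frac{\langle z^k,\xi_i\rangle}{c(\xi_i)}\le\frac{\langle z^{k-1},\xi_i\rangle}{c(\xi_i)}\le\psi(z^{k-1}).$$
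In the remaining case, $\psi(z^k)\le8\eta/r_0$. By induction, $\psi(z^N)\le\max\{\psi(z^0),8\eta/r_0\}$. Take $K_0=8/r_0$. ∎

**Theorem 3.2.** *For an arbitrary operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$, the following are equivalent.*

(i) *$T$ is robustly monotone.*

(ii) *For every matrix $A$ there is $K$ such that any two runs of (1.2) with the same stepsizes satisfy (1.3), for all $N$.*

(iii) *Statement (ii) holds in the special case $N=1$, $x^0=\hat x^0$, $e^1=\hat e^1=0$.*

*Proof.* (i)⇒(ii). For each nonzero row $a_i$ of $A$, the operator $T_i(x):=a_iN_{(-\infty,0]}(\langle a_i,x\rangle)$ is robustly monotone. For $x\in C(b)$,
$$N_{C(b)}(x)=\sum_iT_i\big(x-b_ia_i/\|a_i\|^2\big).$$
Apply Lemma 3.1 to $T$ and the $T_i$, with $z^k:=x^k-\hat x^k-(s^k-\hat s^k)$ and $s^0=\hat s^0=0$. The recursion for $z^k$ follows from (1.2). For $T$, the difference of the two evaluation points differs from $z^k$ by $s^k-\hat s^k$. For $T_i$ there is an additional term of norm $|b_i^k-\hat b_i^k|/\|a_i\|$. This gives (1.3).

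(ii)⇒(iii) is trivial.

(iii)⇒(i). Given a unit vector $\xi$, let $P:=I-\xi\xi^T$ and let $A$ consist of the blocks $P$ and $-P$. Then $C(Ax)$ is the line $x+\mathbb R\xi$, whose normal cone is $\xi^\perp$. Let $K$ be the corresponding constant and put $r:=1/(1+2K)$.

Take $(x,u),(x',u')\in G(T)$ such that the direction of $d:=x-x'$ is at distance less than $r$ from $\xi$. Then $\langle d,\xi\rangle>0$ and $\|Pd\|\le r\|d\|$. Suppose that $\langle u-u',\xi\rangle<0$, and choose $\lambda>0$ with $d+\lambda(u-u')\perp\xi$. Starting from $x+\lambda u$ with stepsize $\lambda$, one step of (1.2) reaches $x$ for the right-hand side $Ax$, and reaches $x'$ for $Ax'$. Hence
$$\|d\|\le K\|Ad\|\le\sqrt2\,Kr\|d\|<\|d\|,$$
a contradiction. ∎

The following static consequence is known for linear and convex quadratic programs; see Klatte and Thiere [8].

**Corollary 3.3.** *Let $T$ be robustly monotone and let $T+N_{C(b'')}$ be maximal monotone. For every $x'\in S(b')$ there is $x''\in S(b'')$ with $\|x'-x''\|\le K\|b'-b''\|$.*

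*Proof.* Compare the constant run $x'$ with the proximal sequence of $T+N_{C(b'')}$ started at $x'$, using unit stepsizes. By (1.3), the second run stays within $K\|b'-b''\|$ of $x'$. Being bounded, it converges to a point of $S(b'')$. ∎

For convex functions, stability under errors alone already forces robust monotonicity, and the class has an explicit description.

**Theorem 3.4.** *Let $T=\partial f$, with $f$ closed, proper and convex on $\mathbb R^n$. The following are equivalent.*

(i) *$T$ is robustly monotone.*

(ii) *There is $K$ such that any two runs of $x^k=J_{\lambda_k}(x^{k-1}+e^k)$ with the same initial point and stepsizes satisfy $\|x^N-\hat x^N\|\le K\max_{k\le N}\|s^k-\hat s^k\|$.*

(iii) *There are finitely many vectors $v_i$ such that, for all $(x,u),(x',u')\in G(T)$, one can write $u-u'=\sum_it_iv_i$ with $t_i\langle v_i,x-x'\rangle\ge0$ for every $i$.*

*If $f\in C^2(\mathbb R^n)$, they are also equivalent to:*

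(iv) *There are finitely many vectors $v_i$ such that every $\nabla^2f(x)$ is a nonnegative combination of the $v_iv_i^T$.*

*Proof.* Theorem 3.2 gives (i)⇒(ii), and integration along segments gives (iv)⇒(iii). For (iii)⇒(i), choose $r(\xi)$ so small that $\langle v_i,x-x'\rangle$ has the sign of $\langle v_i,\xi\rangle$ whenever the latter is nonzero. Then $t_i\langle v_i,\xi\rangle\ge0$ for all $i$.

Assume (ii). Each $Q_\lambda$ is the gradient of a convex function, so its Jacobians are symmetric positive semidefinite wherever they exist. Let $\mathcal M$ consist of all positive multiples of these Jacobians, for all $\lambda>0$. We show that $\mathcal M$ satisfies (2.1).

Take Jacobians $R_k=Q'_{\lambda_k}(y_k)$ and vectors $w_k$ with $\|w_k\|\le1$, for $k=1,\dots,N$, and put $w_0=0$. Choose the errors of one run so that $x^{k-1}+e^k=y_k$. Let the other run have errors $e^k+t(w_k-w_{k-1})$. The derivatives $d_k$ of its iterates at $t=0$ satisfy
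$$d_k=(I-R_k)(d_{k-1}+w_k-w_{k-1}),\qquad d_0=0,\qquad\|d_N\|\le K.$$
Thus $z_k:=d_k-w_k$ satisfies
$$z_k=z_{k-1}-R_k(z_{k-1}+w_k),\qquad z_0=0,\qquad\|z_N\|\le K+1.$$

Let $B$ be the closed convex hull of all points $z_N$ obtained in this way. It is compact. It is invariant under each affine map $z\mapsto z-R(z+w)$ with $R$ a Jacobian and $\|w\|\le1$. A convex combination of two such maps therefore has a fixed point in $B$. Take $w=0$ in the second map and rescale. We find that for $M,M'\in\mathcal M$ and $\|w\|\le1$ there is $z\in B$ with $Mw=-(M+M')z$. By symmetry of the matrices,
$$\|M\zeta\|\le(K+1)\|(M+M')\zeta\|\quad\text{for all }\zeta\in\mathbb R^n.\tag{3.4}$$

Suppose (2.1) fails at $\xi$. Then there are $M_j\in\mathcal M$ with $\|M_j\xi\|=1$, $\langle M_j\xi,\xi\rangle\to0$ and $M_j\xi\to a$ for some $a$. Put $q_j:=(I+M_j)^{-1}M_j\xi$. Since $t^2/(1+t)^2\le t$ for $t\ge0$, we have $\|q_j\|^2\le\langle M_j\xi,\xi\rangle\to0$. Hence
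$$\zeta_j:=\xi-2q_j\to\xi,\qquad M_j\zeta_j=-M_j\xi+2q_j\to-a.$$
Apply (3.4) to $M_i$, $M_j$ and $\zeta_j$, and let $j\to\infty$. This gives $1\le(K+1)\|M_i\xi-a\|$, which is false for large $i$.

By Lemma 2.6, all the Jacobians lie in the cone generated by finitely many $v_iv_i^T$. If $f$ is $C^2$, then $Q'_\lambda(x)/\lambda\to\nabla^2f(x)$ as $\lambda\to0$, and (iv) follows.

In general, let $\Omega$ be the set of pairs $(d,\sum t_iv_i)$ with $t_i\langle v_i,d\rangle\ge0$ for all $i$. It is a finite union of polyhedral cones, hence closed. Mollifying $Q_\lambda$ and integrating along segments shows that $(y-y',Q_\lambda y-Q_\lambda y')\in\Omega$ for all $y,y'$. With $y=x+\lambda u$ and $y'=x'+\lambda u'$, this gives $(x-x'+\lambda(u-u'),\,u-u')\in\Omega$. Letting $\lambda\to0$ proves (iii). ∎

### 3.2 Convergence analysis

We begin with the Euclidean scheme. The first result turns information on accumulation points into convergence.

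**Proposition 3.5.** *Assume $(H_4)$. Consider a bounded run of (1.2) in which $b^k\to b$ and $\sum e^k$ converges. If all its accumulation points lie in $S$, then the run converges.*

*Proof.* Two solutions $(x,u)$ and $(x',u')$ of (1.1) satisfy $\langle u-u',x-x'\rangle\le0$. Since $T_0$ is monotone and $F$ is strictly monotone, this implies $Ex=Ex'$. So if $\bar x$ is an accumulation point, then $Ex^k\to E\bar x$.

Every vector in the range of $E^T$ is normal to the affine set $\{x\mid Ex=Ex^k\}$. Hence $\{x^k\}$ is also a run of (1.2) for the operator $T_0$ and the constraints $Ax\le b^k$, $Ex=Ex^k$. Likewise, the constant sequence $\bar x$ is a run for $T_0$ and the constraints $Ax\le b$, $Ex=E\bar x$. Theorem 3.2, applied from step $l$ on, gives
$$\sup_{k>l}\|x^k-\bar x\|\le2\|x^l-\bar x\|+K'\sup_{k>l}\big(\|b^k-b\|+\|E(x^k-\bar x)\|+\|s^k-s^l\|\big).$$
Let $l\to\infty$ along indices with $x^l\to\bar x$. ∎

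**Theorem 3.6.** *Assume $(H_1)$ and $(H_3)$. A run of (1.2) in which $b^k\to b$ and $\sum e^k$ converges has a limit in $S$ in each of the following cases.*

(i) *$T$ is robustly monotone and $\sum\lambda_k=\infty$.*

(ii) *$(H_4)$ holds, $\inf\lambda_k>0$, $b^k\ge b$ for all $k$, and the run is bounded.*

*Proof.* The operator $U:=T+N_C$ is maximal monotone, and $S=U^{-1}(0)$.

(i) By Propositions 2.2 and 2.4, $U$ is paramonotone. Let $\{\hat x^k\}_{k\ge l}$ be the exact proximal sequence of $U$ with $\hat x^l=x^l$ and stepsizes $\lambda_k$. Put $w^k:=(\hat x^{k-1}-\hat x^k)/\lambda_k\in U(\hat x^k)$. Monotonicity shows that $\|w^k\|$ is nonincreasing and that, for $\bar x\in S$,
$$0\le2\lambda_k\langle w^k,\hat x^k-\bar x\rangle\le\|\hat x^{k-1}-\bar x\|^2-\|\hat x^k-\bar x\|^2.$$
Since $\sum\lambda_k=\infty$, some accumulation point $(x^*,w^*)\in G(U)$ of $(\hat x^k,w^k)$ satisfies $\langle w^*,x^*-\bar x\rangle=0$. By paramonotonicity, $x^*\in S$. The same inequality with $\bar x=x^*$ gives $\hat x^k\to x^*$. By (1.3),
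$$\limsup_k\|x^k-x^*\|\le K\sup_{k>l}\big(\|b^k-b\|+\|s^k-s^l\|\big).$$
The point $x^*\in S$ depends on $l$, and the right side tends to zero as $l\to\infty$. So $\{x^k\}$ is a Cauchy sequence whose limit lies in the closed set $S$.

(ii) Put $w^k:=(x^{k-1}+e^k-x^k)/\lambda_k$. Each element of $G(U)$ has the form $(x,u+A^Tp)$ with $x\in C$, $u\in T(x)$, $p\ge0$ and $\langle p,b-Ax\rangle=0$. Since $x\in C(b^k)$,
$$\langle w^k-u-A^Tp,\,x^k-x\rangle\ge-\langle p,b^k-b\rangle\to0.$$
By maximality, all accumulation points of $(x^k,w^k)$ lie in $G(U)$.

Let $D:=\limsup\operatorname{dist}(x^k,S)$. Pass to a subsequence along which $x^k\to x$ with $\operatorname{dist}(x,S)=D$, $x^{k-1}\to x'$ and $\lambda_k\to\lambda\in(0,\infty]$. If $\lambda=\infty$, then $0\in U(x)$. Otherwise $(x'-x)/\lambda\in U(x)$, and so
$$D^2+\|x-x'\|^2\le\operatorname{dist}(x',S)^2\le D^2.$$
Then $x=x'$, and again $0\in U(x)$. Thus $D=0$, and Proposition 3.5 applies. ∎

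Explicit methods are covered as well. The usual conditions for them are square-summable stepsizes and summable infeasibility; see for instance [10].

**Corollary 3.7.** *Assume $(H_1)$ and $(H_3)$, and let $T$ be robustly monotone. Let $x^k$ be the projection of $x^{k-1}-\lambda_ku^k$ onto $C(b+\delta^k)$, where $u^k\in T(x^{k-1})$, $\lambda_k>0$ and $\delta^k\ge0$. If $\delta^k\to0$, $\lambda_ku^k\to0$ and $\sum\lambda_k=\infty$, then $\{x^k\}$ converges to a point of $S$.*

*Proof.* Put $d^k:=x^{k-1}-x^k$. By Hoffman's lemma, $\|d^k\|\le\|\lambda_ku^k\|+O(\|\delta^k-\delta^{k-1}\|)\to0$. The shifted sequence $\{x^{k-1}\}$ is a run of (1.2) with $b^k=b+\delta^k+Ad^k$ and $e^k=d^k-d^{k-1}$. Apply Theorem 3.6(i). ∎

From now on, the sequences are generated by EA. Part (i) below is the computation of [3, Proposition 3.4], made with a comparison point in $C^k$.

**Proposition 3.8.** *Assume $(H_2)$. Let $\delta^*:=\lim\delta^k$, and suppose that $T+N_{C(b+\delta^*)}$ is maximal monotone.*

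(i) *If $x\in C^k$, $u\in T(x)$ and $y:=b+\delta^k-Ax$, then*
$$\|y^k-y\|^2+\tfrac{(1-\sigma)\tau}{\theta}\Delta_k^2\le\|y^{k-1}-y\|^2+\tfrac{2\lambda_k}{\theta}\langle u,x-\tilde x^k\rangle.\tag{3.5}$$

(ii) *If $\{x^k\}$ is bounded and $\Delta_k\to0$, then all its accumulation points lie in $S(b+\delta^*)$.*

(iii) *The hypotheses of (ii) hold if, for all large $k$, there are $\bar x^k\in C^k$ and $\bar u^k\in T(\bar x^k)$ with*
$$\sum\|\bar x^k-\bar x^{k-1}\|<\infty,\qquad\sum\lambda_k\max\{0,\langle\bar u^k,\bar x^k-\tilde x^k\rangle\}<\infty.$$

*Proof.* (i) The definition of $T^{\varepsilon_k}$, (3.1) and (3.2) give
$$\begin{aligned}\lambda_k\langle u,x-\tilde x^k\rangle&\ge\lambda_k\langle\tilde u^k,x-x^k\rangle-\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\\&\ge\langle\nabla_1d_\varphi(y^k,y^{k-1}),y^k-y\rangle-\sigma\tfrac\tau2\Delta_k^2.\end{aligned}$$
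Now use Lemma 2.7(ii).

(ii) By (3.2) and $(H_2)$, $\tilde x^k-x^k\to0$. An accumulation point $x^*$ lies in $C(b+\delta^*)$, and this set is contained in every $C^k$. For $x\in C(b+\delta^*)$ and $u\in T(x)$, divide (3.5) by $\lambda_k\ge\bar\lambda$ and pass to the limit. We get $\langle u,x-x^*\rangle\ge0$. Adding a normal vector to $C(b+\delta^*)$ at $x$ to $u$ preserves this inequality. Maximality gives $x^*\in S(b+\delta^*)$.

(iii) Put $\bar y^k:=b+\delta^k-A\bar x^k$ and $D_k:=\|y^k-\bar y^k\|=\|A(x^k-\bar x^k)\|$. The numbers $\alpha_k:=\|\bar y^k-\bar y^{k-1}\|$ are summable by (3.3). So are $\beta_k:=\frac{2\lambda_k}\theta\max\{0,\langle\bar u^k,\bar x^k-\tilde x^k\rangle\}$. By (3.5),
$$D_k^2+\tfrac{(1-\sigma)\tau}{\theta}\Delta_k^2\le(D_{k-1}+\alpha_k)^2+\beta_k.\tag{3.6}$$
Since $2D_{k-1}\le D_{k-1}^2+1$, Lemma 2.8 shows that $D_k$ converges and $\Delta_k\to0$. By $(H_2)$, $\{x^k\}$ is bounded. ∎

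**Theorem 3.9.** *Assume $(H_1)$–$(H_3)$, and let $T$ be robustly monotone. If $\delta^k\to0$, then the sequence $\{x^k\}$ generated by EA converges to a point of $S$. Moreover, with $K$ as in (1.3), for all $\bar x\in S$ and $k\ge l$,*
$$\|A(x^k-\bar x)\|\le\|A(x^l-\bar x)\|+(1+4K\|A\|)\,\|\delta^l\|_1.\tag{3.7}$$

*Proof.* Fix $\bar x\in S$ and $l$. Corollary 3.3 provides points $\bar x^k\in S(b+\delta^k)$, for $k\ge l$, with
$$\|\bar x^l-\bar x\|\le K\|\delta^l\|,\qquad\|\bar x^k-\bar x^{k-1}\|\le K\|\delta^k-\delta^{k-1}\|\quad(k>l).$$
Let $\bar u^k\in T(\bar x^k)$ be the corresponding vectors in (1.1). Since $\tilde x^k\in C^k$, we have $\langle\bar u^k,\bar x^k-\tilde x^k\rangle\le0$. By (3.3) and Proposition 3.8, $\{x^k\}$ is bounded and its accumulation points lie in $S$.

In (3.6) we now have $\beta_k=0$, so $D_k\le D_{k-1}+\alpha_k$. By (3.3),
$$\sum_{k>l}\alpha_k\le(1+K\|A\|)\|\delta^l\|_1,\qquad\|\bar x^k-\bar x\|\le2K\|\delta^l\|_1.$$
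Also $D_l\le\|A(x^l-\bar x)\|+K\|A\|\|\delta^l\|_1$. These estimates give (3.7). Finally, take for $\bar x$ an accumulation point, and let $l\to\infty$ in (3.7) along indices with $x^l\to\bar x$. ∎

Under $(H_4)$, Corollary 3.3 is no longer available. We show instead that the interior method is itself a run of (1.2).

**Theorem 3.10.** *Let $T=\partial f$ with $f:\mathbb R^n\to\mathbb R$ convex. Assume $C\ne\emptyset$, $(H_2)$ and $(H_4)$; the last condition holds if $f$ is real analytic. If $\delta^k\to0$ and $\sup\lambda_k<\infty$, then every bounded exact run of EA converges to a minimizer of $f$ on $C$. The run is always bounded when $C$ is.*

*Proof.* If $C$ is bounded, so is $C^0$, which contains the run. Suppose now that the run is bounded.

By Hoffman's lemma there is $\hat x\in C^k$ with $\|\hat x-x^{k-1}\|=O(\|\delta^k-\delta^{k-1}\|)$. Its slack $\hat y:=b+\delta^k-A\hat x$ satisfies $\|\hat y-y^{k-1}\|=O(\|\delta^k-\delta^{k-1}\|)$. The subgradient inequality, (3.1) and Lemma 2.7(ii) give
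$$\lambda_k\big(f(\hat x)-f(x^k)\big)\ge\tfrac\tau2\Delta_k^2-\tfrac\theta2\|y^{k-1}-\hat y\|^2.$$
Since $f$ is Lipschitz on bounded sets and $\lambda_k\ge\bar\lambda$,
$$\frac{\tau\Delta_k^2}{2\lambda_k}\le f(x^{k-1})-f(x^k)+O(\|\delta^k-\delta^{k-1}\|).$$
Thus $\sum\Delta_k^2<\infty$. By Proposition 3.8(ii), all accumulation points lie in $S$.

The substitution $x=(A^TA)^{-1/2}x'$ preserves $(H_4)$ and the slacks, so we may assume $A^TA=I$. By Lemma 2.7(i), equation (3.1) becomes
$$x^{k-1}+A^T(\delta^k-\delta^{k-1})=x^k+\theta^{-1}\big(\lambda_k\tilde u^k+A^Tp^k\big),\qquad0\le p_i^k\le\mu\rho\Delta_k^2/y_i^k.$$
Choose positive $\eta_k\to0$ with $\sum\Delta_k^2/\eta_k<\infty$, and let $I_k:=\{i\mid y_i^k\le\eta_k\}$. Put $b_i^k:=\langle a_i,x^k\rangle$ for $i\in I_k$, and $b_i^k:=b_i+\delta_i^k$ otherwise. Then $b^k\to b$, $x^k\in C(b^k)$ and $\sum_{i\in I_k}p_i^ka_i\in N_{C(b^k)}(x^k)$.

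Hence $\{x^k\}$ is a run of (1.2) with stepsizes $\lambda_k/\theta$ and errors
$$e^k=A^T(\delta^k-\delta^{k-1})-\theta^{-1}\sum_{i\notin I_k}p_i^ka_i.$$
The first term telescopes and the second is $O(\Delta_k^2/\eta_k)$. So $\sum e^k$ converges, and Proposition 3.5 applies. ∎

Neither monotonicity nor convexity alone is enough for these conclusions.

**Theorem 3.11.** *Fix any stepsizes $\lambda_k\ge\bar\lambda$. In each case below there are $A$ and $b$ satisfying $(H_1)$–$(H_3)$, and a decreasing sequence $\delta^k\to0$, for which an exact run of EA is bounded and does not converge.*

(i) *$n\ge3$ and $T(x)=Mx+q$, where $M$ is any monotone matrix that is not paramonotone and $q$ is suitably chosen.*

(ii) *$n=3$ and $T=\partial f$, where*
$$f(x)=\sqrt{x_1^2+(x_3-3)^2}+\sqrt{x_2^2+(x_3+3)^2}-2x_1-2x_2.$$

*Consequently, a monotone matrix $M$ of order $n\ge3$ is paramonotone if and only if EA converges for $T(x)=Mx+q$, for all $q,A,b$ satisfying $(H_1)$–$(H_3)$ and all decreasing $\delta^k\to0$.*

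*Proof.* Describe $C$ by the inequalities $\pm x_i\le0$ for $i<n$ and $\pm x_n\le1$. Let $\delta_1$ and $\delta_2$ denote the relaxations of $x_1\le0$ and $x_2\le0$. Start at $x^0=0$ with $\delta^0=(1,\dots,1)$. In both cases $T$ is continuous on the box $C^0$, so $S(b+\delta)\ne\emptyset$ for $0\le\delta\le\delta^0$. We claim that, for $0<\delta\le\delta^0$, every $x\in S(b+\delta)$ satisfies
$$x_n\le-1\ \text{ if }\delta_1=2\delta_2,\qquad x_n\ge1\ \text{ if }\delta_2=2\delta_1.\tag{3.8}$$

In case (i) there is a unit vector $\xi$ with $\langle M\xi,\xi\rangle=0$ and $M\xi\ne0$. Then $M^T\xi=-M\xi$ is nonzero and orthogonal to $\xi$. Use orthonormal coordinates in which $\xi$ is the last basis vector and $M^T\xi=\kappa(1,-1,0,\dots,0)$ with $\kappa>0$. Take $q=-\Lambda(1,\dots,1,0)$, with $\Lambda$ so large that the first $n-1$ components of $T$ are negative on $C^0$. Every solution then has $x_1=\delta_1$ and $x_2=\delta_2$. The last component of $T(x)$ equals $\kappa(\delta_1-\delta_2)$, which gives (3.8).

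In case (ii), $f$ is strictly decreasing in $x_1$ and $x_2$, so again $x_1=\delta_1$ and $x_2=\delta_2$. The unique minimizer in the last variable is $x_3=3(\delta_2-\delta_1)/(\delta_1+\delta_2)$. For the two ratios in (3.8) it equals $-1$ and $1$, and it is feasible.

We build the run in phases. Suppose it is defined up to step $l$. Choose $0<\delta^*<\delta^l/2$ with one of the two ratios, and take $\bar x\in S(b+\delta^*)$. Then $\bar u:=T(\bar x)=-A^T\bar p$, with $\bar p\ge0$ and $\langle\bar p,b+\delta^*-A\bar x\rangle=0$. Continue with $\delta^k$ decreasing strictly to $\delta^*$, so fast that $\sum\lambda_k\|\delta^k-\delta^*\|<\infty$. We have
$$\langle\bar u,\bar x-\tilde x^k\rangle\le\langle\bar p,\delta^k-\delta^*\rangle.$$
So Proposition 3.8 applies with $\bar x^k=\bar x$, and all accumulation points of this continuation lie in $S(b+\delta^*)$.

After finitely many steps, therefore, $\delta^k<\delta^l/2$ and $|x_n^k|\ge1/2$, with the sign given by (3.8). End the phase there and start a new one with the other ratio. In the resulting run $\delta^k\to0$, while $x_n^k$ does not converge.

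The final assertion follows from (i), Proposition 2.4(ii) and Theorem 3.9. ∎

The function in (ii) is analytic near $C^0$. Thus analyticity on $\mathbb R^n$ in Theorem 3.10 cannot be replaced by analyticity near the feasible set.

## References

[1] Auslender, A., Teboulle, M. and Ben-Tiba, S., *A logarithmic-quadratic proximal method for variational inequalities*, Computational Optimization and Applications, **12** (1999), pp. 31–40.

[2] Burachik, R. S., Iusem, A. N. and Svaiter, B. F., *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Analysis, **5** (1997), pp. 159–180.

[3] Burachik, R. S., Lopes, J. O. and Da Silva, G. J. P., *An infeasible interior proximal method for the variational inequality problem*, manuscript, April 2006.

[4] Cominetti, R., *Coupling the proximal point algorithm with approximation methods*, Journal of Optimization Theory and Applications, **95** (1997), pp. 581–600.

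[5] Dupuis, P. and Ishii, H., *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics and Stochastics Reports, **35** (1991), pp. 31–62.

[6] Hoffman, A. J., *On approximate solutions of systems of linear inequalities*, Journal of Research of the National Bureau of Standards, **49** (1952), pp. 263–265.

[7] Iusem, A. N., *On some properties of paramonotone operators*, Journal of Convex Analysis, **5** (1998), pp. 269–278.

[8] Klatte, D. and Thiere, G., *Error bounds for solutions of linear equations and inequalities*, Zeitschrift für Operations Research, **41** (1995), pp. 191–214.

[9] Krejčí, P. and Vladimirov, A., *Polyhedral sweeping processes with oblique reflection in the space of regulated functions*, Set-Valued Analysis, **11** (2003), pp. 91–110.

[10] Lorenz, D. A., Pfetsch, M. E. and Tillmann, A. M., *An infeasible-point subgradient method using adaptive approximate projections*, arXiv:1104.5351, 2011.

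[11] Motzkin, T. S. and Wasow, W., *On the approximation of linear elliptic differential equations by difference equations with positive coefficients*, Journal of Mathematics and Physics, **31** (1953), pp. 253–259.

[12] Polyak, B. T., *Introduction to Optimization*, Optimization Software, New York, 1987.

[13] Rockafellar, R. T., *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, **14** (1976), pp. 877–898.

[14] Rockafellar, R. T. and Wets, R. J.-B., *Variational Analysis*, Springer, Berlin, 1998.

[15] Sharifnassab, A. and Golestani, S. J., *When do trajectories have bounded sensitivity to cumulative perturbations?*, preprint, 2019.

[16] Sharifnassab, A., Tsitsiklis, J. N. and Golestani, S. J., *Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems*, IEEE Transactions on Automatic Control, **65** (2020), pp. 1057–1072.

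[17] Yamashita, N., Kanzow, C., Morimoto, T. and Fukushima, M., *An infeasible interior proximal method for convex programming problems with linear constraints*, Journal of Nonlinear and Convex Analysis, **2** (2001), pp. 139–156.
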